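# HOW MANY NEWTON STEPS DOES AN INEXACT NEWTON REGULARIZATION NEED? SHARP THRESHOLDS UNDER THE TANGENTIAL CONE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact Newton regularizations with tolerance $\mu$ are known to stop after $O(|\log\delta|)$ outer steps at noise level $\delta$ if $\mu+2\eta<1$, where $\eta$ is the constant in the tangential cone condition. They converge for a much larger set of parameters, and we ask how many steps they need there. For Levenberg–Marquardt and Tikhonov–Phillips steps with a uniformly convex penalty and data in a Hilbert space, the logarithmic bound holds for all admissible parameters with $\mu^2+4\eta^2<1$. If $\mu^2+4\eta^2>1$, there is a fixed problem with quadratic penalty which requires at least $c\,\delta^{-2}|\log\delta|^{-4}$ steps for all small $\delta$. This lower bound also holds for conjugate gradients and steepest descent as inner iteration. For the first two schemes and data in $L^q$, $1<q<\infty$, the critical value of $1-\mu$ has the order $\eta^{\min\{2,q/(q-1)\}}$, and the condition $\mu+2\eta<1$ is sharp over this scale of spaces. Finally, for smooth data spaces which are convex of power type, we add an occasionally updated linearization to the stability term. With suitable parameters, this gives a regularization method which stops after $O(|\log\delta|)$ steps for every $\eta<1$.

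*Key words and phrases.* Nonlinear inverse problems; Inexact Newton regularization; Tangential cone condition; Iteration complexity; Bregman distances.

## 1. Introduction

Consider a nonlinear ill-posed equation
$$F(x)=y, \tag{1}$$
with $F\colon\mathcal D(F)\subseteq X\to Y$ mapping between real Banach spaces. In place of $y$ we are given $\delta\ge0$ and data $y^\delta$ with $\|y-y^\delta\|\le\delta$.

Inexact Newton regularizations go back to Hanke [2, 3] and Rieder [12], who named them `REGINN`. In each outer step, an inner scheme is applied to the linearized equation until its residual has been reduced by a factor $\mu<1$, the *tolerance*. The outer iteration is stopped by the discrepancy principle at an index $n_\delta$. Lechleiter and Rieder [8] analyzed many inner schemes simultaneously in Hilbert spaces. Margotti, Pauleti, and Rieder [10] did so in Banach spaces with uniformly convex penalties. The only restriction on the nonlinearity in [10] is the *tangential cone condition* (TCC)
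$$\|F(\tilde x)-F(x)-F'(x)(\tilde x-x)\|\le\eta\,\|F(\tilde x)-F(x)\|,\qquad \eta<1. \tag{2}$$

The attraction of a Newton method is that it needs few linearizations. Corollary 4.4 of [10] gives $n_\delta=O(|\log\delta|)$ when the tolerances stay below a number $\mu$ with
$$\mu+2\eta<1. \tag{3}$$
Since the tolerances have to exceed $\eta$, this forces $\eta<1/3$. The convergence theory of [10], however, reaches every $\eta<1$ and allows tolerances arbitrarily close to $1$. Is `REGINN` still fast in this larger range?

To our knowledge, the earlier logarithmic bounds that rest on (2) alone all require $\eta<1/3$. This is so for the range-relaxed Levenberg–Marquardt method [9, Prop. 3.2, Rem. 3.3] and for the iteratively regularized Gauss–Newton method [7, Thm. 1]. Under a stronger condition on $F'$ and a smallness assumption, Jin [6, Thm. 2.1, Rem. 3.1] obtains the logarithmic bound for every tolerance. He also notes that monotonicity of the error by itself yields just $O(\delta^{-2})$. We know of no lower bound showing that a restriction like (3) is needed.

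**Main contributions of this work.** The answer depends on the convexity of the *data* space, which plays no role in the convergence theory of [10]. For Levenberg–Marquardt and Tikhonov–Phillips steps with admissible parameters (Lemma 3.1), we obtain the following picture. Here $\kappa=\min\{2,q/(q-1)\}$.

| data space | $n_\delta=O(\lvert\log\delta\rvert)$ for every problem and penalty | $n_\delta\ge c\,\delta^{-2}\lvert\log\delta\rvert^{-4}$ for some problem with quadratic penalty |
|---|---|---|
| Hilbert space | $\mu^2+4\eta^2<1$ | $\mu^2+4\eta^2>1$ |
| $L^q(0,1)$, $1<q<\infty$ | $1-\mu>C_q\,\eta^{\kappa}$ | $1-\mu<2\eta^{\kappa}$ |

For Hilbert data the bound $1/3$ thus improves to $1/\sqrt5$, and no further. Letting $q\to\infty$ shows that (3) is sharp in the generality of [10]. Beyond the threshold, the crude estimate $O(\delta^{-2})$ is attained up to logarithms. In Hilbert spaces with quadratic penalty, the lower bound also holds for conjugate gradients and steepest descent.

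The slowdown can be avoided. If $Y$ is convex of power type, a modified stability term leads to a regularization method that stops after $O(|\log\delta|)$ steps for every $\eta<1$, provided its parameters are suitably restricted. Each step solves one convex problem of Tikhonov type.

Section 2 collects notation and assumptions, and Section 3 describes the inner schemes. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 treats the modified method.

## 2. Convex functionals and standing assumptions

The following facts can be found in [10, Sect. 2]. Let $f\colon X\to(-\infty,\infty]$ be proper, lower semi-continuous (l.s.c.), and uniformly convex, with unbounded effective domain. Its modulus of convexity $\varphi$ is finite and increasing, vanishes only at $0$, and $\varphi(t)/t$ is non-decreasing. The function $\varphi^\#(t):=\sup_{s\ge0}\{ts-\varphi(s)\}$ is finite, and $\varphi^\#(t)/t$ is non-decreasing with limit $0$ as $t\to0^+$.

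For $\xi_i\in\partial f(x_i)$, the Bregman distance $\Delta f(x,x_i):=f(x)-f(x_i)-\langle\xi_i,x-x_i\rangle$ satisfies
$$\varphi(\|x-x_i\|)\le\Delta f(x,x_i) \tag{4}$$
and the three points identity
$$\Delta f(x,x_1)-\Delta f(x,x_2)=-\Delta f(x_1,x_2)+\langle\xi_1-\xi_2,x_1-x\rangle. \tag{5}$$
Identity (5) holds for any convex functional. We abbreviate $\Delta:=\Delta f$; the subgradient is always the one carried along by the iteration.

Our standing hypotheses are those of [10].

**Assumption 1.** *The pair $x_0$, $\xi_0\in\partial f(x_0)$ does not depend on $\delta$, and $f$ is as above. Further:*

- (A.1) *On an open ball $B_\rho(x_0)\subseteq\mathcal D(F)$, the operator $F$ is continuously Fréchet differentiable, $\|F'\|\le M$, and (2) holds.*
- (A.2) *There is a solution $x^\star$ of (1) with $\Delta(x^\star,x_0)<\varphi(\rho/2)$.*
- (A.3) *$X$ is reflexive and the norm of $Y$ is Fréchet differentiable away from $0$.*

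By (A.3), the duality mapping $J_r:=\nabla(r^{-1}\|\cdot\|^r)$ of $Y$ is continuous for $r>1$. We write $J:=J_2$ and $r^*:=r/(r-1)$. The space $Y$ is called *$r$-convex* if, for some $c_Y>0$,
$$r^{-1}\|u\|^r-r^{-1}\|v\|^r-\langle J_r(v),u-v\rangle\ge c_Y\|u-v\|^r\quad\text{for all }u,v\in Y. \tag{6}$$
The space $L^q$, $1<q<\infty$, is $\max\{q,2\}$-convex [13].

Two consequences of the assumptions will be used repeatedly. By (4), the inequality $\Delta(x^\star,x)<\varphi(\rho/2)$ implies $\|x-x^\star\|<\rho/2$, and hence $x\in B_\rho(x_0)$. By (2), we have on this ball
$$(1-\eta)\|F(\tilde x)-F(x)\|\le\|F'(x)(\tilde x-x)\|\le(1+\eta)\|F(\tilde x)-F(x)\|. \tag{7}$$

**Lemma 2.1.** *Let $H,H_j\colon X\to\mathbb R$ be convex and Fréchet differentiable with $\nabla H_j\to\nabla H$ pointwise. Then the minimizers $x_j$ of $f+H_j$ converge to the minimizer $x$ of $f+H$.*

*Proof.* The minimizers exist and are unique by uniform convexity and reflexivity. We have $-\nabla H_j(x_j)\in\partial f(x_j)$ and $-\nabla H(x)\in\partial f(x)$. From (4) and the monotonicity of $\nabla H_j$,
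$$2\varphi(\|x_j-x\|)\le\langle\nabla H(x)-\nabla H_j(x_j),x_j-x\rangle\le\|\nabla H(x)-\nabla H_j(x)\|\,\|x_j-x\|.$$
As $\varphi(t)/t$ is positive and non-decreasing, $x_j\to x$. □

## 3. Inexact Newton method `REGINN` and its inner schemes

We use the notation
$$A_n:=F'(x_n),\quad b_n:=y^\delta-F(x_n),\quad\beta_n:=\|b_n\|,\quad s_n:=x_{n+1}-x_n,\quad z_n:=b_n-A_ns_n.$$
The inner scheme returns a step with $\|z_n\|\le\mu\beta_n$. The outer iteration stops at $n_\delta:=\inf\{n\mid\beta_n\le\tau\delta\}$, where $\tau>1$.

Put $\bar\mu:=\eta+(1+\eta)/\tau$. If $n<n_\delta$ and $x_n\in B_\rho(x_0)$, then (2) gives, for each solution $\hat x\in B_\rho(x_0)$,
$$\|A_n(\hat x-x_n)-b_n\|\le\eta\beta_n+(1+\eta)\delta\le\bar\mu\beta_n. \tag{8}$$

Fix $r>1$. For $\lambda>0$ let $x(\lambda)$ minimize
$$T_\lambda(x):=\frac\lambda r\|A_n(x-x_n)-b_n\|^r+\Delta(x,x_n),$$
and let $\varrho(\lambda):=\|A_n(x(\lambda)-x_n)-b_n\|$. We set
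$$x_{n+1}:=x(\lambda_n),\qquad\xi_{n+1}:=\xi_n+\lambda_nA_n^*J_r(z_n)\in\partial f(x_{n+1}), \tag{9}$$
with one of two rules for $\lambda_n$.

- *Levenberg–Marquardt* (LM), as in [2]: $\varrho(\lambda_n)=\mu\beta_n$. Here we put $\sigma:=1$.
- *Tikhonov–Phillips* (TP): $\lambda_n$ is the smallest point of a fixed grid $\{\lambda_*\sigma^k\mid k\in\mathbb Z\}$, $\sigma>1$, with $\varrho(\lambda_n)<\mu\beta_n$.

The second rule is the inner iteration of [10, Sect. 6] with geometric parameters, started so low that the first trial is rejected. We call the parameters *admissible* if $\sigma\bar\mu^r<\mu^r<1$. Every $\mu\in(\eta,1)$ is admissible for large $\tau$ and for $\sigma$ close to $1$. The next lemma is a variant of the usual monotonicity argument, cf. [2, 10].

**Lemma 3.1.** *Under Assumption 1 and for admissible parameters, LM and TP are well defined, all iterates lie in $B_\rho(x_0)$, and*
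$$\Delta(x^\star,x_n)-\Delta(x^\star,x_{n+1})\ge\frac{\lambda_n}r\Big(\frac{\mu^r}\sigma-\bar\mu^r\Big)\beta_n^r,\qquad n<n_\delta. \tag{10}$$

*Proof.* Assume inductively that $\Delta(x^\star,x_n)<\varphi(\rho/2)$. The function $\varrho$ is non-increasing, and it is continuous by Lemma 2.1. Comparing $x(\lambda)$ with $x_n$ shows $\varrho(0^+)=\beta_n$. Comparing it with $x^\star$ shows $\varrho(\infty)\le\bar\mu\beta_n$. So $\lambda_n$ exists.

Since $x_{n+1}$ minimizes $T_{\lambda_n}$, we have $\Delta(x^\star,x_{n+1})\le T_{\lambda_n}(x^\star)-\min T_{\lambda_n}$. Now (10) follows from (8) and
$$\min T_{\lambda_n}\ge\min T_{\lambda_n/\sigma}\ge\frac{\lambda_n}{\sigma r}\varrho(\lambda_n/\sigma)^r\ge\frac{\lambda_n}{\sigma r}\mu^r\beta_n^r.\qquad\square$$

**Remark 3.2.** Let $X$ be a Hilbert space, $f=\frac12\|\cdot\|^2$, and $r=2$. Then $s_n=\lambda_nA_n^*J(z_n)$, so $(1-\mu)\beta_n\le\|A_ns_n\|\le\lambda_nM^2\beta_n$. Thus $\lambda_n$ is bounded away from zero, and (10) yields $n_\delta=O(\delta^{-2})$.

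If in addition $Y$ is a Hilbert space, we speak of the *classical setting*. There we also consider the usual inner iterations started at zero, in particular conjugate gradients for the normal equation (CG) and steepest descent (SD). These stop at the first inner iterate with $\|z_n\|<\mu_n\beta_n$, where the tolerance $\mu_n$ may vary with $n$.

## 4. A logarithmic number of Newton steps

Condition (3) comes from the triangle inequality, which ignores the direction of $z_n$. We shall exploit that
$$\langle J(z_n),A_ns_n\rangle\ge0. \tag{11}$$
For LM and TP this holds with every penalty, because (9) gives
$$\lambda_n\langle J_r(z_n),A_ns_n\rangle=\langle\xi_{n+1}-\xi_n,s_n\rangle\ge0.$$
In the classical setting, CG satisfies (11) with equality. The iterated-Tikhonov method and the Landweber method with step-sizes at most $M^{-2}$ satisfy it as well, since for them $z_n=\pi(A_nA_n^*)b_n$ with $0\le\pi\le1$.

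**Theorem 4.1.** *Let Assumption 1 hold. Let $x_n,x_{n+1}\in B_\rho(x_0)$ satisfy $\|z_n\|\le\mu\beta_n$ and (11). Suppose that*

- (a) *$Y$ is a Hilbert space and $\mu^2+4\eta^2<1$, or*
- (b) *$Y$ is $p$-convex and $1-\mu>c_Y^{-1/(p-1)}\big(\eta/(1-\eta)\big)^{p^*}$.*

*Then $\beta_{n+1}\le\Lambda\beta_n$, where $\Lambda\in(0,1)$ depends only on $\mu$, $\eta$, and, in case (b), on $p$ and $c_Y$.*

*Proof.* Write $b=b_n$, $z=z_n$, $w=A_ns_n=b-z$, and $d=b_n-b_{n+1}$. The TCC reads $\|d-w\|\le\eta\|d\|$. By homogeneity we may assume $\|b\|=1$.

(a) Completing the square turns the TCC into $\|(1-\eta^2)d-w\|\le\eta\|w\|$. Hence
$$(1-\eta^2)\beta_{n+1}\le\|(1-\eta^2)z-\eta^2w\|+\eta\|w\|.$$
Put $t:=(1-\|z\|^2)^{1/2}\in[\sqrt{1-\mu^2},1]$. From (11) we get $\|w\|\le t$, and then
$$(1-\eta^2)\beta_{n+1}\le\sqrt{Q(t)}+\eta t,\qquad Q(t):=(1-\eta^2)^2(1-t^2)+\eta^4t^2.$$
We have $t>2\eta$. Also $1-\eta^2-\eta t>0$, because $\eta<1/2$. Finally,
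$$(1-\eta^2-\eta t)^2-Q(t)=(1-\eta^2)\,t\,(t-2\eta)>0.$$
Thus $\sqrt{Q(t)}+\eta t<1-\eta^2$ on the whole compact interval, which proves the claim.

(b) By (6) and (11), $c_Y\|w\|^p\le(1-\|z\|^p)/p\le t$, where now $t:=1-\|z\|\in[1-\mu,1]$. Moreover,
$$\|b_{n+1}-z\|=\|d-w\|\le\frac\eta{1-\eta}\|w\|.$$
Therefore $\beta_{n+1}\le1-t+\frac\eta{1-\eta}(t/c_Y)^{1/p}$. By hypothesis, this bound is less than $1$ on $[1-\mu,1]$. □

**Corollary 4.2.** *Let Assumption 1 and one of the conditions (a), (b) hold. For $\delta>0$ and $\beta_0>\tau\delta$, LM and TP with admissible parameters stop after*
$$n_\delta\le1+\frac{\log(\beta_0/(\tau\delta))}{\log(1/\Lambda)}$$
*steps. So does any other scheme which reaches the tolerance $\mu$ in each step, satisfies (11), and keeps its iterates in $B_\rho(x_0)$.*

*Proof.* Combine Lemma 3.1 and Theorem 4.1 with $\tau\delta<\beta_{n_\delta-1}$. □

Admissible parameters satisfying (a) exist exactly if $\eta<1/\sqrt5$. For $Y=L^q$ we have $p^*=\kappa$. Then (b) follows from $1-\mu>C_q\eta^\kappa$ with $C_q:=4\max\{1,c_Y^{-1/(p-1)}\}$, since this inequality forces $\eta<1/2$.

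## 5. Beyond the threshold

**Theorem 5.1.** *Let $\eta,\mu\in(0,1)$, $X=\ell^2$, $f=\frac12\|\cdot\|^2$, and $r=2$. Fix one of the following situations.*

- (a) *$Y=\ell^2$, $\mu^2+4\eta^2>1$, and the inner scheme is LM, or TP on any given grid, with tolerance $\mu$.*
- (b) *$Y=\ell^2$, $\mu^2+4\eta^2>1$, and the inner scheme is CG or SD with arbitrary tolerances $\mu_n\in[\mu,1)$.*
- (c) *$Y=L^q(0,1)$ with $1<q<\infty$, $1-\mu<2\eta^\kappa$, and the inner scheme is as in (a).*

*Then there are an injective operator $F\colon X\to Y$ and an initial guess $x_0$ which satisfy Assumption 1 with the constant $\eta$, and which have the following property. For the data $y^\delta=y$ and any $\tau>1$, there is $c>0$ with*
$$n_\delta\ge c\,\delta^{-2}|\log\delta|^{-4}\quad\text{for all sufficiently small }\delta>0.$$
*The TCC holds on all of $X$, and $x_0$ may be taken arbitrarily close to the solution. In (b), $F$ and $x_0$ do not depend on $(\mu_n)$.*

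If $\mu+2\eta>1$, then (c) applies for large $q$, so (3) is sharp. If $\eta>1/\sqrt5$, then (b) with $\mu=\eta$ gives a single problem on which every tolerance strategy with values in $(\eta,1)$ is slow.

As is customary for complexity bounds [11], we choose the iterates first and the operator afterwards. The residual will consist of two parts. One changes its sign in every step, and the other decays very slowly.

### 5.1. Operators with prescribed derivatives

**Lemma 5.2.** *Let $Y$ satisfy (A.3) and let $A\colon X\to Y$ be bounded and linear. Let $y_n\in Y\setminus\{0\}$ be distinct with $y_n\to0$. Let $E_n\colon Y\to Y$ be linear with*
$$\eta_0:=\sup_n\|E_n\|<\eta<1\qquad\text{and}\qquad\|E_nA\|\to0.$$
*Then there is a continuously differentiable $F\colon X\to Y$ which satisfies $F(0)=0$, $\|F'\|\le2\|A\|$, and (2) on $X$, such that*
$$F(x)=y_n\quad\text{and}\quad F'(x)=(I+E_n)A\qquad\text{whenever }Ax=y_n.$$
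*If $A$ is injective, so is $F$.*

*Proof.* Let $\varepsilon:=(\eta-\eta_0)/5$ and take $\varepsilon_n\in(0,\varepsilon]$ with $\varepsilon_n\to0$. Choose pairwise disjoint closed balls $K_n\not\ni0$ with centers $y_n$ and radii $R_n$. They accumulate only at $0$.

Since $\int_0^1dt/t=\infty$, there are non-increasing $C^1$-functions $\chi_n$ which equal $1$ near $0$, vanish on $[R_n/2,\infty)$, and satisfy $t|\chi_n'(t)|\le\varepsilon_n$. Define
$$\Gamma_n(u):=\chi_n(\|u-y_n\|)E_n(u-y_n),\qquad\Phi(u):=u+\sum_n\Gamma_n(u),\qquad F:=\Phi\circ A.$$
Then $\|\Gamma_n'(u)-\chi_n(\|u-y_n\|)E_n\|\le\varepsilon_n$. We claim that, with $t_2:=\max\{\|u-y_n\|,\|v-y_n\|\}$,
$$\|\Gamma_n(v)-\Gamma_n(u)-\chi_n(t_2)E_n(v-u)\|\le\varepsilon_n\|v-u\|. \tag{12}$$
Indeed, let $t_1$ be the smaller of the two distances. The left-hand side vanishes if $t_1=0$. Otherwise it is at most
$$t_1\big(\chi_n(t_1)-\chi_n(t_2)\big)\le\varepsilon_nt_1\log(t_2/t_1)\le\varepsilon_n(t_2-t_1).$$

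The map $\Phi$ is $C^1$ away from $0$. By (12) with $u=0$, it is differentiable at $0$ with $\Phi'(0)=I$. On $K_n$ we have $\|(\Phi'(u)-I)A\|\le\|E_nA\|+\varepsilon_n\|A\|$, and this tends to zero. Hence $F'$ is continuous everywhere. The bound on $F'$ and the prescribed values are immediate.

It remains to prove the TCC for $\Phi$. Fix $u,v\in Y$. If $u\in K_n$, put $E:=E_n$ and $t:=\chi_n(\|u-y_n\|)$. If $u$ lies in none of the balls, put $E:=0$ and $t:=0$. Then $\|\Phi'(u)-I-tE\|\le\varepsilon$.

At most two of the $\Gamma_k$ contribute to $\Phi(v)-\Phi(u)$, and the factor $\chi_k(t_2)$ in (12) vanishes unless $u\in K_k$. Thus, for some $s\in[0,t]$,
$$\|\Phi(v)-\Phi(u)-(I+sE)(v-u)\|\le2\varepsilon\|v-u\|.$$
It follows that
$$\|\Phi(v)-\Phi(u)-\Phi'(u)(v-u)\|\le\big((1-s)\eta_0+3\varepsilon\big)\|v-u\|$$
and
$$\|\Phi(v)-\Phi(u)\|\ge(1-s\eta_0-2\varepsilon)\|v-u\|.$$
Since $\eta(1-s\eta_0-2\varepsilon)\ge\eta-s\eta_0-2\varepsilon=(1-s)\eta_0+3\varepsilon$, both the TCC and the injectivity of $\Phi$ follow. □

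### 5.2. A planar cycle

We equip $\mathbb R^2$ with the $\ell^q$-norm $|\cdot|$ and again write $J$ for its duality mapping.

**Lemma 5.3.** *Assume that $q=2$ and $\mu^2+4\eta^2>1$, or that $1-\mu<2\eta^{q^*}$. Then there are vectors $\mathsf b=(a,h)$, $\mathsf b_+=(-a,h)$, and $\mathsf z$ such that $a$, $h$, and the second coordinate of $\mathsf z$ are positive, and*
$$|\mathsf b|=1,\qquad|\mathsf z|=\mu,\qquad\langle J(\mathsf z),\mathsf b-\mathsf z\rangle=0,\qquad|\mathsf b_+-\mathsf z|<2a\eta. \tag{13}$$

*Proof.* In the first case let $\nu:=\frac12\sqrt{1-\mu^2}<\eta$ and $N:=\sqrt{1-3\nu^2}$. Put
$$\mathsf b:=N^{-1}(\nu,\mu),\qquad\mathsf z:=N^{-1}\big(-\mu^2\nu,\ \mu(1-2\nu^2)\big).$$
Using $\mu^2=1-4\nu^2$ we find $|\mathsf b|=1$ and $|\mathsf z|^2=\langle\mathsf z,\mathsf b\rangle=\mu^2$. Further, $\mathsf z-\mathsf b_+=2\nu^2N^{-1}(2\nu,-\mu)$ has norm $2a\nu$.

In the second case let $a^q:=(1-\mu)/2$, $h^q:=(1+\mu)/2$, and $\mathsf z:=\mu\mathsf b_+$. Then $\langle J(\mathsf b_+),\mathsf b\rangle=h^q-a^q=\mu$, which gives the third relation. Finally, $|\mathsf b_+-\mathsf z|=2a\,a^{q-1}<2a\eta$. □

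For $|t|<1$, the line $\{\mathsf j\mid\langle\mathsf j,\mathsf b\rangle=t\}$ crosses the dual unit circle in two points, which depend continuously on $t$. Moreover, $J$ is a homeomorphism between the unit circle and the dual one. Hence there is a continuous curve $\mathsf e$ with
$$|\mathsf e(t)|=1,\qquad\langle J(\mathsf e(t)),\mathsf b\rangle=t,\qquad\mathsf e(\mu)=\mathsf z/\mu. \tag{14}$$

### 5.3. Proof of Theorem 5.1

We work with $X=\ell^2\oplus_2\ell^2$ and $Y=\ell^2\oplus_q\ell^2$, where $q=2$ in (a) and (b).

This also covers (c). Independent Gaussian variables span an isometric copy of $\ell^2$ in $L^q$. Using disjoint supports, we see that $\ell^2\oplus_q\ell^2$ embeds isometrically as well. Such embeddings do not affect LM or TP. For $q\ge2$ we use the second case of Lemma 5.3. For $q<2$, the hypothesis $1-\mu<2\eta^2$ implies $\mu^2+4\eta^2>1$, and we embed the example from (a).

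In (b) we first decrease $\mu$ slightly, keeping $\mu^2+4\eta^2>1$. We may then assume $\inf_n\mu_n>\mu$.

Take $\mathsf b,\mathsf b_+,\mathsf z$ from Lemma 5.3 and define $\mathsf v$ and $\lambda_n$, $n\ge2$, as follows.

- For LM: $\mathsf v:=\mathsf z$ and $\lambda_n:=\log^2n$.
- For TP: $\mathsf v:=\mathsf z$, and $\lambda_n$ is the smallest grid point not below $\log^2n$.
- For CG and SD: $\mathsf v:=\mathsf b$ and $\lambda_n:=4a^2(1-\mu^2)^{-1}\log n$.

Let $j>0$ be the second coordinate of $J(\mathsf v)$ and let $\alpha:=\lim(\log n)/\lambda_n$. All asymptotic statements refer to $n\to\infty$. The iteration will be started at a large index $n_0$.

*Step 1. The iterates.* Let $A:=\operatorname{diag}(S,D)$, where
$$Se_i:=(\log(i+1))^{-1/2}e_i,\qquad De_i:=2^{-i}e_i,\qquad i\ge1.$$
This operator is compact and injective. With $g:=(1/i)_{i\ge1}\in\ell^2$, put
$$t_n:=\frac jh\sum_{k=2}^{n-1}\lambda_k,\qquad g_n:=De^{-t_nD^2}g,\qquad\beta_n:=\frac{\|g_n\|}h,\qquad u_n:=\frac1{\sqrt n}\sum_{i=n+1}^{2n}e_i.$$
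The residuals and iterates will be
$$b_n:=\big((-1)^na\beta_nu_n,\ g_n\big),\qquad x_n:=-A^{-1}b_n.$$
Note that $\|b_n\|=\beta_n$ is strictly decreasing.

For large $n$ we have $n\le t_n\le Cn\log^2n$. Looking at the coordinate $i$ with $4^{i-1}<t_n\le4^i$, we obtain
$$\beta_n\ge\frac c{\sqrt{t_n}\,\log t_n}\ge\frac{c'}{\sqrt n\,\log^2n}. \tag{15}$$
Spectral calculus gives $\beta_n\le Ct_n^{-1/2}$ and $\|D^2g_n\|\le Ct_n^{-3/2}$. The first bound, together with $e^{-t_nD^2}g\to0$, shows $x_n\to0$. The second bound and (15) show $\lambda_n\|D^2g_n\|=o(\beta_n)$.

For $t,s>0$ we have $0\le1-e^{-ts}\le ts$ and $|s^{-1}(1-e^{-ts})-t|\le t^2s$. With $t=t_{n+1}-t_n=j\lambda_n/h$, this yields
$$g_n-g_{n+1}=o(\beta_n),\qquad\lambda_n^{-1}D^{-2}(g_n-g_{n+1})=\frac jh\,g_n+o(\beta_n). \tag{16}$$

*Step 2. Comparison with the planar cycle.* Define
$$U_n(p_1,p_2):=\beta_n\big((-1)^np_1u_n,\ p_2\,g_n/\|g_n\|\big).$$
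The map $U_n/\beta_n$ embeds the plane isometrically into $Y$, and the dual plane into $Y^*$. It preserves the pairing and commutes with $J$.

We have $b_n=U_n\mathsf b$. Since $\|u_{n+1}-u_n\|\to0$, (16) gives $b_{n+1}=U_n\mathsf b_++o(\beta_n)$. Set
$$d_n:=b_n-b_{n+1},\qquad w_n:=\lambda_n^{-1}A^{-2}d_n\in Y^*.$$
The first component of $d_n$ is supported in $[n+1,2n+2]$, where $\log(i+1)=(1+o(1))\log n$. Together with (16), this yields
$$d_n=U_n(2a,0)+o(\beta_n),\qquad w_n=U_n(2a\alpha,j)+o(\beta_n). \tag{17}$$
In particular, $\epsilon_n:=\langle w_n,d_n\rangle/\beta_n^2\to4a^2\alpha$. This limit is $0$ for LM and TP, and $1-\mu^2$ for CG and SD.

We now choose planar vectors $\mathsf z_n\to\mathsf z$ and $\mathsf v_n\to\mathsf v$ with
$$\langle J(\mathsf v_n),\mathsf b-\mathsf z_n\rangle=\epsilon_n. \tag{18}$$

- For LM and TP, let $\mathsf v_n:=\mathsf z_n:=m_n\mathsf e(m_n+\epsilon_n/m_n)$. Here $m_n\in[\mu-1/n,\mu]$ will be fixed in Step 4.
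- For CG and SD, let $\mathsf v_n:=\mathsf b$ and $\mathsf z_n:=m_n\mathsf e(m_n)$ with $m_n:=\sqrt{1-\epsilon_n}$. Then $\langle\mathsf z_n,\mathsf b-\mathsf z_n\rangle=0$.

In both cases (18) follows from (14). Put $z_n:=U_n\mathsf z_n$, $v_n:=U_n\mathsf v_n$, and $p_n:=b_{n+1}-z_n$.

*Step 3. The derivatives.* Let $\phi_n\in Y^*$ be the multiple of $(u_n,0)$ with $\langle\phi_n,d_n\rangle=1$. By (17), $\|\phi_n\|=(1+o(1))/(2a\beta_n)$. Define
$$\psi_n:=w_n-J(v_n)-\langle J(v_n),p_n\rangle\phi_n,\qquad E_n:=\langle\phi_n,\cdot\rangle\,p_n+\langle\psi_n,\cdot\rangle\frac{v_n}{\|v_n\|^2}.$$
As $d_n+p_n=b_n-z_n$, equation (18) says that $\langle\psi_n,d_n\rangle=0$. Consequently,
$$(I+E_n)d_n=b_n-z_n,\qquad(I+E_n)^*J(v_n)=w_n.$$
For $A_n:=(I+E_n)A$ and $s_n:=x_{n+1}-x_n=A^{-1}d_n$, these identities become
$$b_n-A_ns_n=z_n,\qquad s_n=\lambda_nA_n^*J(v_n). \tag{19}$$

By (17) and the definition of $j$, the vector $\psi_n$ is a multiple of $(u_n,0)$ up to $o(\beta_n)$. It annihilates $d_n=U_n(2a,0)+o(\beta_n)$, so $\psi_n=o(\beta_n)$. Hence, by (13),
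$$\limsup_{n\to\infty}\|E_n\|\le\frac{|\mathsf b_+-\mathsf z|}{2a}<\eta.$$
Since $\|A^*\phi_n\|\le\|\phi_n\|/\sqrt{\log n}$, we also have $\|E_nA\|\to0$. These conclusions hold for every choice of $(m_n)$ allowed in Step 2.

*Step 4. The inner scheme returns $s_n$.* For CG and SD, (19) says that $s_n$ is a multiple of $A_n^*b_n$, and $z_n\perp A_ns_n$ by construction. So $s_n$ is the first inner iterate of both methods. It is accepted for large $n$, because $\|z_n\|/\beta_n=m_n\to\mu<\inf_k\mu_k$.

For LM and TP, (19) is the optimality condition of $T_{\lambda_n}$. Thus $x(\lambda_n)=x_{n+1}$ and $\varrho(\lambda_n)=m_n\beta_n$.

No other $\lambda$ gives the same value of $\varrho$. Otherwise the two steps would have equal residual norms, hence equal norms, and they would coincide by uniqueness of the minimizer. Then $s_n=\lambda A_n^*J(z_n)=\lambda_nA_n^*J(z_n)$, which contradicts $s_n\ne0$.

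For LM we take $m_n=\mu$. For TP, the choice $m_n=\mu$ would give $\varrho(\lambda_n/\sigma)>\mu\beta_n$. For fixed $n$, the operator $A_n$ depends continuously on $m_n$. By Lemma 2.1, the strict inequality therefore persists for some $m_n\in[\mu-1/n,\mu)$. With this value, $\lambda_n$ is the smallest accepted grid point.

*Step 5. Conclusion.* Apply Lemma 5.2 to $y_n:=-b_n$ and $E_n$ for $n\ge n_0$, with $n_0$ large. Let $y:=0$ and $x^\star:=0$, and take $x_{n_0}$ as the initial guess. Assumption 1 holds with a sufficiently large $\rho$.

For $y^\delta=y$ the method produces $x_{n_0},x_{n_0+1},\dots$, with residual norms $\beta_n$. By (15), the index $n=n_0+n_\delta$ satisfies $c'n^{-1/2}\log^{-2}n\le\tau\delta$. This is the asserted bound. □

**Remark 5.4.** Theorem 5.1 is a worst-case statement under Assumption 1. We claim no regularity of $F$ beyond $C^1$, and the TCC constant of the example does not tend to zero near the solution. We have not decided the boundary case $\mu^2+4\eta^2=1$. For the Landweber and iterated-Tikhonov inner iterations we have proved only the upper bound, and only in the classical setting.

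## 6. A modified stability term

Throughout this section, Assumption 1 holds with an arbitrary $\eta<1$, the space $Y$ is $r$-convex, and $\tau>(1+\eta)/(1-\eta)$, that is, $\bar\mu<1$.

In the example above, $\|A_ns_n\|$ is comparable to $\beta_n$, while $s_n$ is so short that $f$ registers almost no progress. We therefore let the stability term measure the step in the data space too. For this purpose we keep a linearization $A_m$ until the residual has been halved.

> **Algorithm 1.** Choose $\lambda_0,\theta>0$ and $\gamma\in(1,2]$. Put $\lambda_n:=\lambda_0\gamma^n$ and $m(0):=0$. For $n=0,1,\dots$, while $\beta_n>\tau\delta$, do:
>
> **[1]** For $n\ge1$, set $m(n):=n$ if $\beta_n<\frac12\beta_{m(n-1)}$, and $m(n):=m(n-1)$ if $\beta_n>\frac12\beta_{m(n-1)}$. In case of equality, either choice is allowed.
>
> **[2]** $G_n(x):=r^{-1}\|A_{m(n)}(x-x_{m(n)})\|^r$.
>
> **[3]** $x_{n+1}:=\operatorname{argmin}_x\big\{\Delta(x,x_n)+\lambda_n\Delta G_n(x,x_n)-\theta\lambda_n\langle J_r(b_n),A_nx\rangle\big\}$.
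>
> **[4]** $\xi_{n+1}:=\xi_n+\theta\lambda_nA_n^*J_r(b_n)-\lambda_n\big(\nabla G_n(x_{n+1})-\nabla G_n(x_n)\big)$.

The optimality condition in [3] gives $\xi_{n+1}\in\partial f(x_{n+1})$. Steps [3] and [4] form one gradient step of [10, Sect. 5.1], taken with the penalty $f+\lambda_nG_n$. In the classical setting they read
$$x_{n+1}=x_n+\theta\big(\lambda_n^{-1}I+A_{m(n)}^*A_{m(n)}\big)^{-1}A_n^*b_n.$$
Combining an old matrix with a fresh gradient is a known way to save work in optimization [1], and frozen derivatives are common in regularization, see, e.g., [5]. Here the old matrix serves to keep the distance in which we measure progress fixed over many steps.

### 6.1. Termination

Let $R:=\rho/2-\|x^\star-x_0\|>0$ and $L:=(1+\eta)/(1-\eta)$. We first compare the derivatives at two points.

**Lemma 6.1.** *If $\|x-x^\star\|<\rho/2$ and $\tilde x\in B_\rho(x_0)$, then*
$$\|F'(x)s\|\le L\|F'(\tilde x)s\|+\frac{2L}R\|F(x)-F(\tilde x)\|\,\|s\|\quad\text{for all }s\in X.$$

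*Proof.* By homogeneity we may assume $\|s\|=R$, so that $x+s\in B_\rho(x_0)$. Put $e:=\|F(x)-F(\tilde x)\|$. From (7),
$$\|F'(x)s\|\le(1+\eta)\big(\|F(x+s)-F(\tilde x)\|+e\big)$$
and
$$(1-\eta)\|F(x+s)-F(\tilde x)\|\le\|F'(\tilde x)(x+s-\tilde x)\|\le\|F'(\tilde x)s\|+(1+\eta)e.$$
Inserting the second inequality into the first proves the claim. □

Set $\omega_n:=\lambda_n\beta_n^r$. For a solution $\hat x\in B_\rho(x_0)$ with $f(\hat x)<\infty$, and for $n<n_\delta$, define
$$P_n(x):=\Delta G_n(\hat x,x)+(2\beta_{m(n)})^r,\qquad V_n:=\Delta(\hat x,x_n)+\gamma^{-1}\lambda_nP_n(x_n).$$
If $n_\delta<\infty$, we put $V_{n_\delta}:=\Delta(\hat x,x_{n_\delta})$.

**Lemma 6.2.** *There is $C_1\ge1$, depending only on $\eta$, $r$, and $c_Y$, with the following property. If $n<n_\delta$ and $x_0,\dots,x_n\in B_\rho(x_0)$, then*
$$C_1^{-1}\beta_n^r\le P_n(x_n)\le C_1\beta_n^r,\qquad\text{and}\qquad P_n(x_n)\le P_{n-1}(x_n)\ \text{ if }n\ge1.$$

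*Proof.* Write $m=m(n)$, $u=A_m(\hat x-x_m)$, and $v=A_m(x_n-x_m)$. Then $\Delta G_n(\hat x,x_n)$ is the left-hand side of (6).

By rule [1], $\beta_m\le2\beta_n$. Hence (8) and (7) give $\|u\|\le2\beta_m\le4\beta_n$ and $\|v\|\le6\beta_n$, which proves the upper bound. The lower bound follows from (6) and
$$(1-\eta)(\beta_n-\beta_m)\le\|v\|\le\|u-v\|+2\beta_m.$$

If $m(n)=m(n-1)$, then $P_n=P_{n-1}$. Otherwise $v=0$, and
$$P_n(x_n)\le2(2\beta_n)^r\le2\beta_{m(n-1)}^r\le P_{n-1}(x_n).\qquad\square$$

**Theorem 6.3.** *Let $\lambda_0$ and $\theta$ be sufficiently small, and then let $\gamma$ be sufficiently close to $1$. These restrictions do not depend on $\delta$ or $y^\delta$. Then $\|x_n-x^\star\|<\rho/2$ for all iterates. Moreover, there are constants $c,\bar\omega>0$, also independent of $\delta$ and $y^\delta$, such that for every $\hat x$ as above*
$$\omega_n\le\bar\omega\qquad\text{and}\qquad V_{n+1}\le V_n-c\,\omega_n,\qquad n<n_\delta. \tag{20}$$
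*Consequently, if $\delta>0$ and $n_\delta\ge1$, then*
$$n_\delta\le1+\log_\gamma\frac{\bar\omega}{\lambda_0(\tau\delta)^r}=O(|\log\delta|).$$

*Proof.* Write $V_n^\star$ for $V_n$ with $\hat x=x^\star$, and put $\bar\omega:=2C_1\varphi(\rho/2)$. We may assume $n_\delta\ge1$. Then $\beta_0\le\frac\tau{\tau-1}\|F(x_0)-y\|$. By (A.2) and Lemma 6.2, a small $\lambda_0$ ensures $V_0^\star<\varphi(\rho/2)$.

Suppose that $n<n_\delta$ and $V_k^\star<\varphi(\rho/2)$ for $k\le n$. Then $\|x_k-x^\star\|<\rho/2$ for these $k$, and $\omega_n\le\gamma C_1V_n^\star\le\bar\omega$.

Let $m=m(n)$ and $f_n:=f+\lambda_nG_n$. We apply (5) to $f_n$ with the subgradients $\xi_i+\lambda_n\nabla G_n(x_i)$, $i=n,n+1$. By [4], they differ by $\theta\lambda_nA_n^*J_r(b_n)$. Using (8), we get
$$\Delta f_n(\hat x,x_{n+1})-\Delta f_n(\hat x,x_n)\le-\Delta f_n(x_{n+1},x_n)+\theta\lambda_n\beta_n^{r-1}\|A_ns_n\|-(1-\bar\mu)\theta\omega_n.$$
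By (4) and (6),
$$\Delta f_n(x_{n+1},x_n)\ge\varphi(\|s_n\|)+c_Y\lambda_n\|A_ms_n\|^r.$$
Since $\|F(x_n)-F(x_m)\|\le3\beta_n$, Lemma 6.1 and Young's inequality give, with $K:=6L/R$,
$$\begin{aligned}\theta\lambda_n\beta_n^{r-1}\|A_ns_n\|&\le\theta L\lambda_n\beta_n^{r-1}\|A_ms_n\|+K\theta\omega_n\|s_n\|\\&\le c_Y\lambda_n\|A_ms_n\|^r+C_2\theta^{r^*}\omega_n+\varphi(\|s_n\|)+\varphi^\#(K\theta\omega_n).\end{aligned}$$
Here $C_2$ depends only on $L$, $r$, and $c_Y$. Further, $\varphi^\#(K\theta\omega_n)\le\omega_n\varphi^\#(K\theta\bar\omega)/\bar\omega$.

As $\varphi^\#(t)=o(t)$ for $t\to0^+$, we can choose first $\theta$ and then $\gamma$ such that
$$C_2\theta^{r^*}+\frac{\varphi^\#(K\theta\bar\omega)}{\bar\omega}\le c:=\frac{(1-\bar\mu)\theta}3,\qquad(\gamma-1)C_1\le c.$$
Collecting the estimates and using Lemma 6.2, we arrive at
$$\Delta(\hat x,x_{n+1})+\lambda_nP_n(x_{n+1})\le\Delta(\hat x,x_n)+\lambda_nP_n(x_n)-2c\,\omega_n\le V_n-c\,\omega_n.$$

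For $\hat x=x^\star$, this shows $\|x_{n+1}-x^\star\|<\rho/2$. So if $n+1<n_\delta$, Lemma 6.2 applies at $n+1$ and shows that the left-hand side is at least $V_{n+1}$. If $n+1=n_\delta$, the same holds by definition. This proves (20) and completes the induction.

Finally, $\lambda_0\gamma^n(\tau\delta)^r<\omega_n\le\bar\omega$ for all $n<n_\delta$. □

The restrictions on the parameters depend on the constants of the problem, and the bound on $n_\delta$ may be large when $\eta$ is close to $1$. From now on, the parameters are as in Theorem 6.3. The remaining two proofs follow the pattern of [4] and [10, Sect. 4].

### 6.2. Convergence without noise

**Theorem 6.4.** *For $\delta=0$, Algorithm 1 either stops at a solution of (1), or there is a solution $x_\infty\in B_\rho(x_0)$ with $\Delta(x_\infty,x_n)\to0$ and $x_n\to x_\infty$.*

*Proof.* Assume that the iteration does not stop. By (20), $\sum_n\omega_n<\infty$. Thus $\beta_n\to0$, and $m(l)=l$ for infinitely many $l$. Also $\Delta(x^\star,x_n)$ converges, because it differs from the decreasing sequence $V_n^\star$ by at most $C_1\omega_n$.

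Let $m(l)=l$. Rule [1] implies $\beta_l\le\beta_k$ for all $k\le l$. Hence, by (7),
$$\|A_k(x_l-x^\star)\|\le\|A_k(x_l-x_k)\|+\|A_k(x^\star-x_k)\|\le6\beta_k,\qquad k\le l.$$
For $n<l$, we use this in [4] with $k=n$ and $k=m(n)$. We also use $\beta_{m(n)}\le2\beta_n$ and $\|A_{m(n)}(x_i-x_{m(n)})\|\le2\beta_i+4\beta_n$ for $i=n,n+1$. The result is
$$|\langle\xi_{n+1}-\xi_n,x_l-x^\star\rangle|\le C\lambda_n(\beta_n+\beta_{n+1})^r\le C'(\omega_n+\omega_{n+1}).$$
Now (5) yields, for $k<l$,
$$\Delta(x_l,x_k)\le\sup_{i>k}|\Delta(x^\star,x_k)-\Delta(x^\star,x_i)|+2C'\sum_{n\ge k}\omega_n=:\varepsilon_k,$$
and $\varepsilon_k\to0$.

Comparing two iterates with a common later $x_l$ and using (4), we see that $(x_n)$ is a Cauchy sequence. Its limit satisfies $\|x_\infty-x^\star\|\le\rho/2$, so it lies in $B_\rho(x_0)$ and solves (1). Since $f$ is l.s.c., letting $l\to\infty$ gives $\Delta(x_\infty,x_k)\le\varepsilon_k$. □

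### 6.3. Regularization property

**Theorem 6.5.** *Let $\delta_j>0$ tend to zero. Then each subsequence of the outputs $x^{\delta_j}_{n_{\delta_j}}$ of Algorithm 1 has a further subsequence which converges in norm to a solution of (1) in $B_\rho(x_0)$. If $x^\star$ is the only solution in this ball, the whole sequence converges to $x^\star$.*

*Proof.* By a diagonal argument, we may assume that $n_{\delta_j}\to N\in\mathbb N_0\cup\{\infty\}$ and that $m^{\delta_j}(n)$ is eventually constant for each $n<N$.

By induction, Lemma 2.1 and the continuity of $F$, $F'$, and $J_r$ show that $x_n^{\delta_j}\to x_n\in B_\rho(x_0)$ and $\xi_n^{\delta_j}\to\xi_n$ for each finite $n\le N$. The limits obey steps [1]–[4] with exact data; this is why ties were left open in [1].

If $N<\infty$, the outputs converge to $x_N$, and $F(x_N)=y$ by the stopping rule.

Let $N=\infty$. If some $x_k$ solves (1), put $\hat x:=x_k$. Otherwise $(x_n)$ is an infinite run with exact data, and we take $\hat x:=x_\infty$ from Theorem 6.4. In both cases
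$$\inf_k\big\{\Delta(\hat x,x_k)+C_1\omega_k\big\}=0,$$
where $\omega_k$ refers to the exact data. For each $k$, (20), Lemma 6.2, and the lower semi-continuity of $f$ give
$$\limsup_{j\to\infty}\Delta\big(\hat x,x^{\delta_j}_{n_{\delta_j}}\big)\le\limsup_{j\to\infty}V_k^{\delta_j}\le\Delta(\hat x,x_k)+C_1\omega_k.$$
So the left-hand side vanishes, and (4) yields norm convergence to $\hat x$. The last assertion follows by the usual subsequence argument. □
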